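# The Limits of Goodness-of-Fit Assessment from a Single Black-Box Fit in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goodness-of-fit tests for black-box learners often spend most of the data on training and judge the fit on a small test set. We determine how much any test can gain by reusing the training data. The test receives one fitted function, $n$ labeled observations of which $n_2\ge 8$ were held out, and possibly unlabeled predictors. It cannot rerun the learner. Misfit is measured by the cumulative covariance of the residual, summed over $p$ predictors. Under fourth-moment bounds and a weak dependence condition on an otherwise unknown predictor distribution, we find the smallest detectable misfit, up to constants, jointly in the dimension and the three sample sizes. Without unlabeled data it is $\min(1,\sqrt p/n_2)$, however large the training set. With enough unlabeled data it falls to $\sqrt{p/(nn_2)}$ for $n/n_2\le p\le n$, and to $\sqrt p/n+1/\sqrt{n_2}$ for $n\le p\le n^2$.

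**KEYWORDS** Black-box learners; Cumulative covariance; Data splitting; Minimax lower bound; Unlabeled data

## 1. Introduction

A flexible learner can reproduce its training responses and still be far from the regression function, so its fit is usually judged on held-out data. He, Chen, and Zhu (2025) proposed such a test for high-dimensional predictors, based on the cumulative covariances between the held-out residuals and the individual predictors. Their theory calls for a small test set, and in their experiments up to 97% of the observations go to training. These observations enter the statistic only through the fitted function. It is natural to ask whether a better test could use them again.

Consider a test set of size $n_2\asymp\sqrt n$, the order they suggest for parametric learners. If the function under assessment were fixed in advance, all $n$ observations could be used to check it, and a misfit of order $\sqrt p/n$ would be detectable. Table 1, which follows from our results, shows what is detectable when a black box produced the function from the same data.

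**Table 1.** Order of the smallest detectable misfit from one fit, with $n_2\asymp n^{1/2}$, under Assumptions 1 and 2.

| $p$ | No unlabeled data | $n$ unlabeled points | $n^{3/2}$ or more unlabeled points | Benchmark $\sqrt p/n$ |
|---|---|---|---|---|
| $n^{1/2}$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $n$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $n^{3/2}$ | $1$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ |

Without unlabeled data, the rates are those of the test set alone. Unlabeled predictors make the training responses useful and improve the rate by a power of $n$. In the first two rows, however, no amount of unlabeled data closes the gap to the benchmark.

The benchmark is the classical detection boundary for dense linear signals (Ingster, Tsybakov, and Verzelen 2010; see also Kong and Valiant 2018). Robins and van der Vaart (2006) estimated the loss of an arbitrary estimator from an independent sample, which leads to the order $\sqrt p/n_2$. Cai and Guo (2018, 2020) studied loss estimation and the use of unlabeled data in sparse linear models. Black-box tests have been developed for classification by Zhang, Ding, and Yang (2023), Javanmard and Mehrabi (2024), and Chen and Lei (2026), and for regression by Liu, Yang, and Xu (2026). Luo and Barber (2024) proved limits on testing the risk of an algorithm. To our knowledge, these works do not determine what a test can extract from the training set behind a given black-box fit.

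Three other works are close to our arguments. Talwar (2026) studied the evaluation of a model that may have seen every labeled example, with and without fresh unlabeled data. One of his hard learners returns a random concept consistent with the sample. Ours makes a partial posterior draw, tuned to escape a test set of a given size. The cancellation behind our statistic $T_3$ has a counterpart in the coupled bootstrap for normal means (Oliveira, Lei, and Tibshirani 2021). Finally, a trade-off governed by a product of two sample sizes appears in likelihood-free testing (Gerber and Polyanskiy 2022).

This article makes three contributions, all for tests based on a single fit and under Assumptions 1 and 2 below. (a) We prove a lower bound for every test that sees all the data and the entire fitted function. (b) We construct statistics that attain it up to a constant, without knowing the predictor distribution. (c) We deduce that the statistic of He, Chen, and Zhu (2025) is rate optimal when there are no unlabeled data and $p\le n_2^2$, and that their consistency theorem cannot hold as stated.

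Section 2 formulates the problem and states the two bounds. Section 3 draws the consequences for data splitting, and Section 4 concludes. The proofs are in the Appendix.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ free of the dimension and the sample sizes, and $a\asymp b$ if also $b\lesssim a$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. Total variation distance is denoted by TV.

## 2. Methodology

### 2.1. Problem Formulation

Let $(\mathbf x,Y)$ have distribution $P$, where $\mathbf x=(X_1,\dots,X_p)^\top$ has support $\mathbb S$ and
$$Y=m(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0 .$$
We observe three independent random samples: a training set $\mathcal D_1$ of size $n_1\ge1$, a test set $\mathcal D_2$ of size $n_2\ge8$, and a set $\mathcal D_3$ of $n_3\ge0$ unlabeled predictors. Put
$$n=n_1+n_2,\qquad N=n_2+n_3 .$$
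Thus $n$ counts the labels, and $N$ counts the points that the learner has not seen.

A learner maps $\mathcal D_1$ to a function $\hat m:\mathbb R^p\to\mathbb R$. For a new observation, let $\varepsilon=Y-\hat m(\mathbf x)$. With $\hat m$ held fixed, the misfit is
$$\Delta=\sum_{k=1}^p\mathrm{CCov}(\varepsilon\mid X_k)=\sum_{k=1}^pE\big[\mathrm{cov}^2\{\varepsilon,I(X_k<\tilde X_k)\mid\tilde X_k\}\big],\tag{2.1}$$
where $\tilde{\mathbf x}$ is an independent copy of $\mathbf x$. Cumulative covariance is due to Zhou et al. (2020), and its sum over predictors to Li et al. (2023). The quantity $\Delta$ is the target of the statistic of He, Chen, and Zhu (2025).

Fix a constant $K\ge30$.

**Assumption 1.** $E(Y^4)\le K$, and every output of the learner satisfies $\int\hat m^4\,dP\le K$.

**Assumption 2.** For all $\mathbf a,\mathbf t\in\mathbb R^p$,
$$E\Big[\sum_{k=1}^pa_k\{I(X_k<t_k)-\Pr(X_k<t_k)\}\Big]^4\le K\|\mathbf a\|^4 .$$

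For independent predictors, expanding the power gives Assumption 2 with constant 1. For $d$-dependent predictors it holds with constant $(d+1)^2$, by dividing the coordinates into $d+1$ groups of independent variables. Neither stability of the learner nor smoothness of $m$ is assumed.

Among the pairs of a distribution and a learner that satisfy both assumptions, we test
$$
\begin{aligned}
H_0&:\ \hat m=m\text{ on }\mathbb S\text{ for every training set, versus}\\
H_1(\rho)&:\ \Delta\ge\rho\text{ for every training set.}
\end{aligned}\tag{2.2}
$$
A *single-fit test* is a measurable, possibly randomized, decision rule based on $\mathcal D_1$, $\mathcal D_2$, $\mathcal D_3$, and the whole function $\hat m$. It is not told which learner was used and cannot run the learner again. We say that it *detects* $\rho$ if its Type-I and Type-II errors are at most $0.1$, uniformly over (2.2).

*Remark 1 (The null hypothesis).* An exact null makes a lower bound stronger, because the bound then holds for every larger null. Our upper bound covers the larger null $\Delta\le\rho/4$. Assumption 2 gives $\Delta\le K^{1/2}\int(\hat m-m)^2dP$, so this includes the null $\sup_{\mathbb S}|\hat m-m|\le r$ whenever $4K^{1/2}r^2\le\rho$.

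### 2.2. Lower Bound

Define
$$v=\frac p{n+p},\qquad \tau=\Big(\frac v{n_2}+\frac p{Nn_2}\Big)^{1/2},$$
and
$$\rho_*=\min\Big\{1,\ \frac{\sqrt p}{n}+\frac{\sqrt p}{N}+\min(v,\tau)\Big\}.\tag{2.3}$$
Here $v$ is the order of the squared error in estimating a $p$-dimensional coefficient vector of bounded norm. Letting $N\to\infty$ in (2.3) gives
$$\rho_\infty=\min\Big\{1,\ \frac{\sqrt p}n+\min\big(v,\sqrt{v/n_2}\,\big)\Big\}.$$

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that the following statements hold for problem (2.2), for all $p\ge1$, $n_1\ge1$, $n_2\ge8$, and $n_3\ge0$.*

*(i) No single-fit test detects $c\rho_*$. This remains true if $\mathbf x$ is required to have a Lebesgue density and $\epsilon$ to be normal and independent of $\mathbf x$.*

*(ii) No single-fit test detects $c\rho_\infty$, even if it is known that $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and that $m$ and $\hat m$ are linear.*

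The term $\sqrt p/n$ is classical. The other terms come from two constructions.

In the first, the learner moves away from the true coefficient vector by a random step that preserves its posterior distribution given the training set. The training data and the fit then have exactly the joint law they would have under a perfect fit. Only the test set can expose the step. A step of squared length $\rho\le v$ has a predictable part of length about $\rho/\sqrt v$, which $n_2$ observations cannot see unless $\rho\gtrsim\sqrt{v/n_2}$.

In the second, the learner reports plausible values at its training points and errs elsewhere. The support of $\mathbf x$ is hidden among decoy regions, so inspecting $\hat m$ away from the sample reveals almost nothing. This gives the term $\sqrt p/N$. Combining the two constructions gives $\min[v,\{p/(Nn_2)\}^{1/2}]$.

*Remark 2 (The hard learners).* These learners are tailored to $P$. They are admissible because a black-box test must be valid for every pair in (2.2). Theorem 1 does not restrict a test designed for one known algorithm.

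### 2.3. Test Statistics

Let $T_0$ be the unstudentized statistic of He, Chen, and Zhu (2025). It is the average of
$$\frac14\sum_{k=1}^p(\varepsilon_i-\varepsilon_j)(\varepsilon_s-\varepsilon_l)\{I(X_{ik}<X_{rk})-I(X_{jk}<X_{rk})\}\{I(X_{sk}<X_{rk})-I(X_{lk}<X_{rk})\}$$
over all distinct indices $i,j,s,l,r$ in the test set.

When $n_2<\min(n_1,n_3)$, we define three further statistics. Form $\lfloor n_3/4\rfloor$ disjoint pairs from $\mathcal D_3$, and call the remaining unlabeled points $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_\ell$ *anchors*. To two points $\mathbf x,\mathbf x'$ carrying real values $w,w'$, attach the vector $\mathbf Z\in\mathbb R^{p\ell}$ with entries
$$Z_{kl}=\frac{w-w'}{2\sqrt\ell}\{I(X_k<\tilde X_{lk})-I(X'_k<\tilde X_{lk})\}.\tag{2.4}$$
This produces three collections of vectors:

- $\mathbf A_i$, from $\lfloor n_1/2\rfloor$ disjoint training pairs, with $w=Y$;
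- $\mathbf B_i$, from $\lfloor n_2/2\rfloor$ disjoint test pairs, with $w=Y$;
- $\mathbf U_i$, from the unlabeled pairs, with $w=\hat m(\mathbf x)$.

Let $\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf U}$ be their averages. Let $Q_A$ be the average of $\langle\mathbf A_i,\mathbf A_j\rangle$ over $i\ne j$, and define $Q_U$ likewise. Set
$$
\begin{aligned}
T_1&=Q_U+Q_A-2\langle\bar{\mathbf A},\bar{\mathbf U}\rangle,\\
T_2&=Q_U+Q_A-2\langle\bar{\mathbf B},\bar{\mathbf U}\rangle,\\
T_3&=Q_U-Q_A+2\langle\bar{\mathbf B},\bar{\mathbf A}-\bar{\mathbf U}\rangle .
\end{aligned}
$$
None of these evaluates $\hat m$ on the training set. The statistic $T_1$ still contains an overfitting term, because $\hat m$ depends on the noise in $\bar{\mathbf A}$. The statistic $T_2$ avoids this term by computing the cross product from the test set. In $T_3$ the term cancels, and the test noise is paired only with $\bar{\mathbf A}-\bar{\mathbf U}$, which is short when the fit is good and $p\ll\min(n,N)$.

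Define $\hat\Delta$ by the first line that applies:
$$
\hat\Delta=\begin{cases}
0,&\rho_*\ge1/2,\\
T_0,&n_2\ge\min(n_1,n_3),\\
T_1,&v\le\tau,\\
T_2,&p\ge n,\\
T_3,&\text{otherwise.}
\end{cases}
$$
The choice depends only on $p$ and the sample sizes.

**Theorem 2 (Matching upper bound).** *Under Assumptions 1 and 2, with $n_2\ge8$, there are constants $C,C'$ depending only on $K$ such that, with probability at least $0.9$,*
$$|\hat\Delta-\Delta|\le C\{(\Delta\rho_*)^{1/2}+\rho_*\}.\tag{2.5}$$
*For every $\rho\ge C'\rho_*$, the test that rejects when $\hat\Delta>\rho/2$ detects $\rho$. Its Type-I error remains at most $0.1$ under the larger null $\Delta\le\rho/4$.*

Theorems 1 and 2 show that $\rho_*$ is the minimax detection rate for (2.2).

*Remark 3 (Known predictor distribution).* If the law of $\mathbf x$ is known, unlabeled points can be simulated, and Theorem 2 gives the rate $\rho_\infty$. For standard normal predictors and linear $m$ and $\hat m$, the misfit is a constant multiple of the excess risk, by (A.3) below. Under Assumption 1, $\rho_\infty$ is therefore also the minimax rate for detecting excess risk in a black-box linear fit. For $n/n_2\le p\le n$, it improves the held-out rate $\sqrt p/n_2$ by a factor of order $\sqrt{n/n_2}$.

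## 3. Implications for Data Splitting

### 3.1. Assessment Without Unlabeled Data

**Corollary 3 (Optimality of the held-out statistic).** *Under Assumptions 1 and 2, if $n_3\le n_2$, the minimax rate for single-fit tests is of order $\min(1,\sqrt p/n_2)$, for every $n_1$. If also $p\le n_2^2$, it is attained by thresholding $T_0$.*

Thus, in the single-split setting of He, Chen, and Zhu (2025), no use of the training set or of the fitted function improves on their statistic by more than a constant factor in the worst case. If $n_2\lesssim\sqrt n$ and $p\gtrsim n$, no single-fit test detects a misfit that tends to zero.

*Remark 4 (The consistency condition).* Theorem 2 of He, Chen, and Zhu (2025) asserts that their studentized statistic diverges whenever $|\hat m-m|\gtrsim r$ on a set of probability bounded away from zero and $n_2r\to\infty$. This cannot hold as stated, and the classical part of Theorem 1 already shows why.

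Take $p=n$, $n_2=\lfloor\sqrt n\rfloor$, standard normal predictors, normal errors, and the learner $\hat m=0$. When $m=0$, the statistic is asymptotically standard normal (Li et al. 2023). Case 1 in Appendix A.4 then supplies $m(\mathbf x)=\beta^\top\mathbf x$ with $\|\beta\|\gtrsim n^{-1/4}$ for which the statistic lies in $[-3,3]$ with probability at least $1/3$, for all large $n$. Yet $r=\|\beta\|/2$ satisfies their condition.

### 3.2. Choosing the Size of the Test Set

**Corollary 4 (Necessary and sufficient sample sizes).** *Along any sequence of dimensions and sample sizes, the rate (2.3) has the following properties.*

*(i) If $p\gtrsim n$, then $\rho_*\to0$ if and only if $n_2\to\infty$, $p=o(n^2)$, and $p=o(Nn_2)$.*

*(ii) If $p\to\infty$ and $p=o(n^2)$, then $\rho_*\asymp\sqrt p/n$ if and only if $n_2\gtrsim n^2/(n+p)$ and $Nn_2\gtrsim n^2$.*

By part (i), when $n\lesssim p=o(n^2)$, unlabeled data allow the test set to grow arbitrarily slowly. By part (ii), when $p\to\infty$ and $p\lesssim n$, reaching the benchmark requires holding out a fixed fraction of the labels, regardless of $n_3$. When $n\ll p\ll n^2$, the vanishing fraction $n/p$ suffices, given $p$ unlabeled points.

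## 4. Conclusion

Under Assumptions 1 and 2, we have determined the smallest cumulative covariance misfit that can be detected from one black-box fit. The training responses improve the rate only when the fit can also be evaluated at additional fresh predictors, and (2.3) quantifies the exchange among the three kinds of data.

The results concern rates and do not provide sharp constants or calibration at a nominal level. The lower bound uses continuous responses, whereas the upper bound also covers binary ones. The terms involving $N$ rely on the predictor distribution being unknown. Tests that refit the learner, including those based on multiple splitting, lie outside the model.

## Appendix A. Proof of Theorem 1

### A.1. Preliminaries

We compare two random pairs, each consisting of a distribution and a learner drawn before the data. Any randomness used by a learner is included in this draw, so each realized learner is deterministic. In the null pair, $\hat m=m$ on $\mathbb S$ always.

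For the null pair, let $\mathcal G_0$ be the event that $P$ and the realized fit satisfy the inequalities in Assumptions 1 and 2. For the alternative pair, let $\mathcal G_1$ be the event that they satisfy these inequalities and $\Delta\ge\rho$.

**Lemma A.1.** *Suppose that $\Pr(\mathcal G_0)\ge0.9$, $\Pr(\mathcal G_1)\ge0.9$, and the two laws of $(\mathcal D_1,\mathcal D_2,\mathcal D_3,\hat m)$ are within total variation $1/2$. Then no single-fit test detects $\rho$.*

*Proof.* Suppose a test detects $\rho$. Condition on a draw of the pair for which $\mathcal G_j$ has positive probability. On the training sets where $\mathcal G_j$ fails, replace the output by one fixed output for which it holds. The modified pair belongs to the corresponding hypothesis and agrees with the original on $\mathcal G_j$. Hence $\Pr(\text{error},\mathcal G_j)\le0.1$ for the original pair. The two average errors therefore sum to at most $0.4$, whereas the total variation bound forces a sum of at least $0.5$. ∎

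We use three elementary facts. First, if $\Gamma_0\succeq\mathbf I/3$, then
$$\mathrm{TV}\{\mathcal N(\mathbf d,\Gamma_1),\mathcal N(\mathbf 0,\Gamma_0)\}\le\|\mathbf d\|+6\|\Gamma_1-\Gamma_0\|_F.\tag{A.1}$$
By Pinsker's inequality, shifting the mean costs at most $\|\Gamma_0^{-1/2}\mathbf d\|/2$. For the covariance, put $H=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$. If $\|H\|_F\le1/2$, the Kullback–Leibler divergence is at most $\|H\|_F^2/2$, since $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Otherwise $2\|H\|_F>1$. In both cases the cost is at most $2\|H\|_F\le6\|\Gamma_1-\Gamma_0\|_F$.

Second, for independent $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$, put $G_{ij}=\mathbf x_i^\top\mathbf x_j-pI(i=j)$. Then
$$E(G_{ij}^2)\le2p.\tag{A.2}$$

Third, let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and let $\varepsilon$ equal $\mathbf d^\top\mathbf x$ plus a variable independent of $\mathbf x$. With $\varphi$ the standard normal density, $\mathrm{cov}\{\varepsilon,I(X_k<t)\}=-d_k\varphi(t)$. Therefore
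$$\sum_k\mathrm{CCov}(\varepsilon\mid X_k)=\|\mathbf d\|^2\int\varphi^3=\frac{\|\mathbf d\|^2}{2\sqrt3\,\pi},\qquad\text{where }2\sqrt3\,\pi<11.\tag{A.3}$$

### A.2. Hiding the Fit Away from the Sample

Let
$$\Omega_0=\begin{pmatrix}1&1\\1&2\end{pmatrix}\succeq\mathbf I_2/3 .$$
A *scenario* consists of a prior for $\beta\in\mathbb R^p$, a rule for drawing $\gamma\in\mathbb R^p$, and a positive definite $2\times2$ matrix $\Omega$ with $\Omega_{11}\le1$ and $\Omega_{22}=2$. It generates data as follows, with independent $\mathcal N(\mathbf 0,\mathbf I_p)$ predictors and independent noise pairs.

1. Draw $\beta$. For each training index, set $W_i=\beta^\top\mathbf x_i+g_i$ and $Y_i=\beta^\top\mathbf x_i+e_i$, where $(g_i,e_i)\sim\mathcal N(\mathbf 0,\Omega_0)$.
2. Draw $\gamma$ given $\beta$ and the training triples $(\mathbf x_i,W_i,Y_i)$.
3. For each of the other $N$ indices, set $W_i=\gamma^\top\mathbf x_i+g_i$ and $Y_i=\beta^\top\mathbf x_i+e_i$, where $(g_i,e_i)\sim\mathcal N(\mathbf 0,\Omega)$.

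The *record* consists of all the $\mathbf x_i$ and $W_i$, together with the $n$ labeled responses. The variable $W_i$ plays the role of $\hat m(\mathbf x_i)$. A scenario is *null* if $\gamma=\beta$ and $\Omega=\Omega_0$.

**Lemma A.2.** *Let $\rho>0$, and suppose that the records of a null scenario and a second scenario are within total variation $1/3$. Suppose that $\|\beta\|\le1$ with probability at least $0.95$ in the first, and that*
$$\|\beta\|\le1,\qquad\|\gamma\|\le1,\qquad\|\beta-\gamma\|^2\ge11\rho\tag{A.4}$$
*with probability at least $0.95$ in the second. Then no single-fit test detects $\rho$, even under the restrictions in Theorem 1(i).*

*Proof.* We turn each scenario into a random pair and apply Lemma A.1.

*Step 1: Construction.* Draw $\beta$, and independently draw $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $\xi_l\sim\mathcal N(0,\Omega_{11})$ for $l=1,\dots,L$. Under $P$, let $\mathbf x$ be uniform on $\{\mathbf z_1,\dots,\mathbf z_L\}$, and let
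$$m(\mathbf z_l)=\beta^\top\mathbf z_l+\frac{\Omega_{12}}{\Omega_{11}}\xi_l,\qquad\epsilon\sim\mathcal N\Big(0,\,2-\frac{\Omega_{12}^2}{\Omega_{11}}\Big).$$
Also draw an independent Poisson process $\Pi$ on $\mathbb R^{p}\times\mathbb R$ with intensity $J\nu$, where $\nu=\mathcal N(\mathbf 0,\mathbf I_{p+1})$. Its points are decoys. Every learner sets $\hat m(\mathbf z)=w$ for $(\mathbf z,w)\in\Pi$, and $\hat m=0$ outside the decoys and the support.

The null learner returns $m$ on the support. The alternative learner first draws
$$W_i\sim\mathcal N\{(\beta^\top\mathbf x_i+Y_i)/2,\ 1/2\}$$
independently for the training points, and then draws $\gamma$ by the rule of the scenario. It returns $W_i$ at the training points and $\gamma^\top\mathbf z_l+\xi_l$ at the other support points. If two training points coincide, it returns zero.

As $L\to\infty$, the $n+n_3$ sampled indices are distinct with probability tending to one. Condition on any distinct choice. The variables $Y_i-\beta^\top\mathbf x_i$ are then independent $\mathcal N(0,2)$, and the displayed law of $W_i$ is its conditional law under $\Omega_0$. Hence the samples and the values of $\hat m$ on them have exactly the law of the record, under both hypotheses.

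*Step 2: The rest of the function.* Given the record, $\beta$, and $\gamma$, the unsampled pairs $\{\mathbf z_l,\hat m(\mathbf z_l)\}$ are independent with a common density $f$ with respect to $\nu$. Away from the sample, $\hat m$ is determined by the unordered union of these pairs with $\Pi$.

The Mecke equation (Last and Penrose 2017, Theorem 4.1) gives, for bounded measurable $F$,
$$\int E\{F(\Pi\cup\{y\})\}f(y)\,\nu(dy)=E\Big\{F(\Pi)\,J^{-1}\sum_{y\in\Pi}f(y)\Big\}.$$
Adding one such pair to $\Pi$ therefore produces the likelihood ratio $J^{-1}\sum_{y\in\Pi}f(y)$. By the law of large numbers, this ratio tends to one in $L^1$ as $J\to\infty$. Adding at most $L$ pairs costs at most $L$ times as much in total variation.

Now average over the conditioning variables by dominated convergence. For fixed $L$, as $J\to\infty$, the record and the union converge in total variation to the record and an independent copy of $\Pi$. Consequently, the two laws of $(\mathcal D_1,\mathcal D_2,\mathcal D_3,\hat m)$ are within $1/3+o(1)$ when first $J\to\infty$ and then $L\to\infty$.

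*Step 3: The assumptions and the misfit.* Keep $p$ and the sample sizes fixed, and let $L\to\infty$. The training points have vanishing mass, and the values attached to them are bounded in probability. The other pairs $(\mathbf z_l,\xi_l)$ are independent of $(\beta,\gamma)$.

The left side of Assumption 2 is a polynomial in $\mathbf a$ and in probabilities of rectangles. By the Glivenko–Cantelli theorem, it converges to its value for independent normal predictors, uniformly in $\mathbf t$ and in unit vectors $\mathbf a$. The law of large numbers gives, in probability,
$$E(Y^4)\to3(\|\beta\|^2+2)^2,\qquad\int\hat m^4dP\to3(\|\gamma\|^2+\Omega_{11})^2.$$
Both limits are at most $27<K$ when $\|\beta\|,\|\gamma\|\le1$.

Outside the training set, $m(\mathbf z_l)-\hat m(\mathbf z_l)$ is $(\beta-\gamma)^\top\mathbf z_l$ plus a multiple of $\xi_l$. The law of large numbers, applied uniformly over thresholds, and (A.3) give $\Delta\to\|\beta-\gamma\|^2/(2\sqrt3\pi)$ in probability. Hence $\Pr(\mathcal G_j)\ge0.95-o(1)$ for $j=0,1$.

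*Step 4: Densities.* Replace each support point or decoy location $\mathbf z$ by the cube $\mathbf z+[0,h]^p$. Let $\mathbf x$ be uniform on the support cubes, and make $m$ and $\hat m$ constant on each cube. The learner replaces each training predictor by the corner $\mathbf z$ of its cube.

For fixed $L$ and $J$, as $h\to0$, the cubes have disjoint projections on every axis with probability tending to one. The new observation is then a function of the old one and independent uniform offsets, so Step 2 still applies. The fourth moments in Assumption 1 are unchanged. Each threshold indicator in (2.1) and Assumption 2 changes on at most one cube, of mass $1/L$, so Step 3 also applies.

Choosing $L$ large, then $J$ large, and then $h$ small verifies the conditions of Lemma A.1. ∎

### A.3. A Step That Preserves the Posterior

Fix $c_0=10^{-4}$ and put $s=c_0/(n+p)$, so that $sp=c_0v$. Let $\beta\sim\mathcal N(\mathbf 0,2s\mathbf I_p)$. Let $\mathbf X_1$ be the standard normal training design, and let $\mathbf y$ equal $\mathbf X_1\beta$ plus standard normal noise. Define
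$$\mathcal E=\{\|\mathbf X_1\|_{\rm op}^2\le1/(2s)\}.$$
The standard bound $E\|\mathbf X_1\|_{\rm op}^2\le(\sqrt{n_1}+\sqrt p)^2+1\le3(n+p)$ gives $\Pr(\mathcal E^c)\le6c_0$.

**Lemma A.3.** *For every $\kappa\in[0,1]$, one can draw vectors $\mu$ and $\gamma$ given $(\beta,\mathbf X_1,\mathbf y)$ with the following properties. On $\mathcal E$,*
$$\beta=\mu+\eta,\qquad\gamma=\mu+\eta',$$
*where, given $(\mathbf X_1,\mathbf y,\mu)$, the vectors $\eta$ and $\eta'$ are jointly normal, each with law $\mathcal N(\mathbf 0,s\mathbf I_p)$, with cross-covariance $(1-\kappa)s\mathbf I_p$. The law of $(\mathbf X_1,\mathbf y,\mu,\gamma)$ does not depend on $\kappa$, and $\gamma=\beta$ when $\kappa=0$.*

*Proof.* The posterior of $\beta$ is $\mathcal N(\mu_0,\Sigma)$, with
$$\Sigma=\{(2s)^{-1}\mathbf I_p+\mathbf X_1^\top\mathbf X_1\}^{-1}.$$
On $\mathcal E$ we have $\Sigma\succeq s\mathbf I_p$. The posterior is then the law of the sum of independent vectors $\mu\sim\mathcal N(\mu_0,\Sigma-s\mathbf I_p)$ and $\eta\sim\mathcal N(\mathbf 0,s\mathbf I_p)$. Draw $(\mu,\eta)$ from their conditional law given that their sum is $\beta$, and set
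$$\eta'=(1-\kappa)\eta+\{\kappa(2-\kappa)s\}^{1/2}\zeta,$$
with an independent $\zeta\sim\mathcal N(\mathbf 0,\mathbf I_p)$. On $\mathcal E^c$, set $\mu=\mathbf 0$ and $\gamma=\beta$. The stated properties follow. ∎

### A.4. Completion of the Proof

Define
$$\lambda_1=\min\Big(1,\frac{\sqrt p}n\Big),\quad\lambda_2=\min\Big(1,\frac{\sqrt p}N\Big),\quad\lambda_3=\min\Big(v,\sqrt{\frac v{n_2}}\Big),\quad\lambda_4=\min\Big(v,\sqrt{\frac p{Nn_2}}\Big).$$
Then $\rho_*\le\lambda_1+\lambda_2+\lambda_3+\lambda_4$ and $\rho_\infty\le\lambda_1+\lambda_3$. We show that no test detects $c_0^2\lambda_j/11$, for each $j$. Cases 1 and 3 use standard normal predictors, $m(\mathbf x)=\beta^\top\mathbf x$, and $\hat m(\mathbf x)=\gamma^\top\mathbf x$. Cases 2 and 4 use scenarios.

*Case 1.* This is the usual mixture argument with matched variances (Ingster, Tsybakov, and Verzelen 2010). Let $\gamma=\mathbf 0$ and $s_1=c_0\lambda_1/p$. Under the null, $\beta=\mathbf 0$ and $\epsilon\sim\mathcal N(0,1)$. Under the alternative, $\beta\sim\mathcal N(\mathbf 0,s_1\mathbf I_p)$ and $\epsilon\sim\mathcal N(0,1-s_1p)$.

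Given the predictors, the responses are centered normal, with covariance $\mathbf I_n$ or $\mathbf I_n+s_1(G_{ij})$. By (A.1) and (A.2),
$$\mathrm{TV}\le6s_1n\sqrt{2p}\le9c_0 .$$

*Case 2.* Let $\beta=\mathbf 0$ in both scenarios, and put $s_2=c_0\lambda_2/p$. In the alternative, draw $\gamma\sim\mathcal N(\mathbf 0,s_2\mathbf I_p)$ independently, and take $\Omega_{11}=1-s_2p$ and $\Omega_{12}=1$.

The training triples have the same law in both scenarios and are independent of the rest of the record. Given the predictors, the rest is centered normal, with null covariance at least $\mathbf I/3$. Only the covariances among the $N$ values $W_i$ change, and they change by $s_2G_{ij}$. Hence
$$\mathrm{TV}\le6s_2N\sqrt{2p}\le9c_0 .$$

*Case 3.* Let $\epsilon\sim\mathcal N(0,1)$, and apply Lemma A.3 with $\mathbf y$ the vector of training responses. Take $\kappa=0$ under the null and $\kappa=\lambda_3/v$ under the alternative. Revealing $\mu$ can only increase total variation, and $(\mathcal D_1,\mu,\gamma)$ has the same law under both hypotheses.

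On $\mathcal E$, condition on these variables and on the test design $\mathbf X_2$. Then $\eta$ has law $\mathcal N\{(1-\kappa)\eta',\kappa(2-\kappa)s\mathbf I_p\}$, so the vector of test residuals has law
$$\mathcal N\{-\kappa\mathbf X_2\eta',\ \mathbf I_{n_2}+\kappa(2-\kappa)s\mathbf X_2\mathbf X_2^\top\}.$$
Its null law is $\mathcal N(\mathbf 0,\mathbf I_{n_2})$. Given $\mathcal E$, we have $E\|\mathbf X_2\eta'\|^2=n_2ps$ and
$$E\|\mathbf X_2\mathbf X_2^\top\|_F^2=n_2p(n_2+p+1)\le n_2p/s .$$
Since $\kappa^2n_2v\le1$, inequality (A.1) gives
$$\mathrm{TV}\le6c_0+13\kappa\sqrt{n_2ps}\le6c_0+13\sqrt{c_0}.$$

*Case 4.* Apply Lemma A.3 with $\mathbf y$ the vector of training values $W_i$. The training differences $Y_i-W_i$ are independent of $(\beta,\mathbf X_1,\mathbf y)$, so the conclusion of the lemma also holds given the training responses. Take $\kappa=0$ in the null scenario and $\kappa=\lambda_4/v$ in the alternative, with
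$$\Omega_{11}=1,\qquad\Omega_{12}=1+\kappa sp .$$
This matrix is positive definite because $\kappa sp\le c_0$.

The training triples and $\mu$ have the same joint law in both scenarios. On $\mathcal E$, condition on them and on all predictors. The remaining variables $W_j-\mu^\top\mathbf x_j$ and $Y_i-\mu^\top\mathbf x_i$ are centered and jointly normal, with
$$
\begin{aligned}
\mathrm{cov}(W_i,W_j)&=s\,\mathbf x_i^\top\mathbf x_j+I(i=j),\\
\mathrm{cov}(Y_i,Y_j)&=s\,\mathbf x_i^\top\mathbf x_j+2I(i=j),\\
\mathrm{cov}(Y_i,W_j)&=s\,\mathbf x_i^\top\mathbf x_j+I(i=j)-\kappa sG_{ij}.
\end{aligned}
$$
At $\kappa=0$ the covariance matrix is at least $\mathbf I/3$. Only the $n_2\times N$ cross-covariance block and its transpose depend on $\kappa$. By (A.1) and (A.2),
$$\mathrm{TV}\le6c_0+12\kappa s\sqrt{pNn_2}=6c_0+12c_0\lambda_4\sqrt{Nn_2/p}\le18c_0 .$$

*Separation.* In all four cases the total variation is below $1/3$. It remains to check (A.4) with $\rho=c_0^2\lambda_j/11$.

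Under both hypotheses, $E\|\beta\|^2$ and $E\|\gamma\|^2$ are at most $2c_0$. Under the alternative, $\beta-\gamma\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$ with $\sigma^2p\ge c_0\lambda_j$. In Cases 3 and 4 this holds given $\mathcal E$, with $\sigma^2=2\kappa s$. The Chernoff bound gives $\Pr(\chi^2_p\le c_0p)\le(ec_0)^{p/2}$. Thus (A.4) fails with probability at most
$$4c_0+6c_0+(ec_0)^{1/2}<0.05 .$$

Lemma A.2 settles Cases 2 and 4. In Cases 1 and 3, the bounds $\|\beta\|,\|\gamma\|\le1$ imply Assumption 1, so (A.3) and Lemma A.1 apply. Both parts of the theorem follow with $c=c_0^2/44$. ∎

## Appendix B. Proofs of Theorem 2 and the Corollaries

In this appendix, $\xi=O_p(R)$ means that for every $\alpha>0$ there is a constant $C(K,\alpha)$ such that $\Pr\{|\xi|>C(K,\alpha)R\}\le\alpha$. The bound $R$ may be random.

### B.1. Moment Bounds

Fix the anchors, and let $\mathbf Z$ be given by (2.4) for two independent copies of $(\mathbf x,w)$ with $E(w^4)\le16K$. Its mean has entries $\ell^{-1/2}\mathrm{cov}\{w,I(X_k<\tilde X_{lk})\}$. For a unit vector $\mathbf z\in\mathbb R^{p\ell}$, we have $\langle\mathbf z,\mathbf Z\rangle=(w-w')\{F(\mathbf x)-F(\mathbf x')\}/2$, where
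$$F(\mathbf x)=\ell^{-1/2}\sum_{l,k}z_{kl}\{I(X_k<\tilde X_{lk})-\Pr(X_k<\tilde X_{lk})\}.$$
By Minkowski's inequality and Assumption 2,
$$(EF^4)^{1/4}\le K^{1/4}\ell^{-1/2}\sum_l\Big(\sum_kz_{kl}^2\Big)^{1/2}\le K^{1/4}.$$
The Cauchy–Schwarz inequality then gives $E\langle\mathbf z,\mathbf Z\rangle^2\lesssim1$. Also $E\|\mathbf Z\|^2\le pE(w-w')^2/4\lesssim p$. Writing $\Sigma_Z$ for the covariance matrix of $\mathbf Z$, we obtain
$$\|E\mathbf Z\|\lesssim1,\qquad\|\Sigma_Z\|_{\rm op}\lesssim1,\qquad\mathrm{tr}(\Sigma_Z)\lesssim p,\qquad\mathrm{tr}(\Sigma_Z^2)\lesssim p.\tag{B.1}$$

For $M\ge2$ independent copies of $\mathbf Z$, let $Q$ be the average of $\langle\mathbf Z_i,\mathbf Z_j\rangle$ over $i\ne j$. Expanding around the mean gives
$$Q=\|E\mathbf Z\|^2+2\langle E\mathbf Z,\bar{\mathbf Z}-E\mathbf Z\rangle+q,\qquad E(q^2)=\frac{2\,\mathrm{tr}(\Sigma_Z^2)}{M(M-1)}\lesssim\frac p{M^2}.\tag{B.2}$$

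Next condition on $\mathcal D_1$, and let $\delta=E\mathbf Z$ for $w=\varepsilon$. Then $\|\delta\|^2=\ell^{-1}\sum_l\chi(\tilde{\mathbf x}_l)$, where
$$\chi(\mathbf t)=\sum_k\mathrm{cov}^2\{\varepsilon,I(X_k<t_k)\}=\sup_{\|\mathbf a\|=1}\mathrm{cov}^2\Big\{m-\hat m,\sum_ka_kI(X_k<t_k)\Big\}.$$
Assumptions 1 and 2 give $\chi\le K^{1/2}\int(m-\hat m)^2dP\le4K$. Since $E\chi(\tilde{\mathbf x})=\Delta$, averaging over the anchors yields
$$\Delta\le4K,\qquad E\|\delta\|^2=\Delta,\qquad E(\|\delta\|^2-\Delta)^2\le4K\Delta/\ell.\tag{B.3}$$

### B.2. Proof of Theorem 2

We first treat $T_0$. Form $\lfloor n_2/4\rfloor\ge2$ disjoint pairs from the test set, use its remaining points as anchors, and compute $Q$ with $w=\varepsilon$. By (B.1)–(B.3),
$$E\{(Q-\Delta)^2\mid\mathcal D_1\}\lesssim\Delta/n_2+p/n_2^2 .$$
The average of $Q$ over all orderings of the test set is $T_0$. Jensen's inequality therefore gives
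$$T_0-\Delta=O_p\{(\Delta/n_2)^{1/2}+\sqrt p/n_2\}.\tag{B.4}$$

If $\rho_*\ge1/2$, then (2.5) follows from $\Delta\le4K$. Assume henceforth that $\rho_*<1/2$, so that
$$\rho_*=\omega+\min(v,\tau),\qquad\omega=\sqrt p/n+\sqrt p/N.$$
If $n_2\ge\min(n_1,n_3)$, then $\sqrt p/n_2\le2\omega$, and (B.4) proves (2.5).

Otherwise $n_1\ge n/2$ and $n_3\ge N/2$. Given the anchors, let $\theta$ be the common mean of the $\mathbf A_i$ and $\mathbf B_i$. Given also $\mathcal D_1$, let $\hat\theta$ be the mean of the $\mathbf U_i$, so that $\delta=\theta-\hat\theta$. Put
$$a=\bar{\mathbf A}-\theta,\qquad b=\bar{\mathbf B}-\theta,\qquad u=\bar{\mathbf U}-\hat\theta .$$
Let $q_A$ and $q_U$ be the remainders in (B.2). Substitution gives the identities
$$
\begin{aligned}
T_1-\|\delta\|^2&=2\langle\delta,a\rangle-2\langle u,\delta+a\rangle+q_U+q_A,\\
T_2-\|\delta\|^2&=2\langle\theta,a\rangle-2\langle b,\hat\theta+u\rangle-2\langle u,\delta\rangle+q_U+q_A,\\
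T_3-\|\delta\|^2&=2\langle b,\delta+a-u\rangle-2\langle u,\delta\rangle+q_U-q_A .
\end{aligned}
$$
By (B.1)–(B.3) and Markov's inequality, applied conditionally, the following bounds hold.

- $\|a\|^2=O_p(p/n)$, $\|u\|^2=O_p(p/N)$, and $\langle\theta,a\rangle=O_p(n^{-1/2})$.
- $|q_A|+|q_U|=O_p(\omega)$.
- $\|\delta\|^2=O_p(\Delta)$ and $\|\delta\|^2-\Delta=O_p\{(\Delta/N)^{1/2}\}$.
- $\langle u,\mathbf z\rangle=O_p(\|\mathbf z\|/\sqrt N)$ for any $\mathbf z$ determined by $\mathcal D_1$ and the anchors.
- $\langle b,\mathbf z\rangle=O_p(\|\mathbf z\|/\sqrt{n_2})$ for any $\mathbf z$ determined by $\mathcal D_1$ and $\mathcal D_3$.

The only term not covered is the overfitting term $\langle\delta,a\rangle$, which we bound by $\|\delta\|\|a\|$. Using $\{p/(nN)\}^{1/2}\le\omega$, $\|\hat\theta\|\lesssim1$, and $\Delta\lesssim1$, we obtain
$$
\begin{aligned}
T_1-\Delta&=O_p\Big[\omega+\Big\{\Delta\Big(\frac pn+\frac1N\Big)\Big\}^{1/2}\Big],\\
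T_2-\Delta&=O_p\Big\{\omega+\Big(\frac1{n_2}+\frac p{Nn_2}\Big)^{1/2}\Big\},\\
T_3-\Delta&=O_p\Big\{\omega+\Big(\frac p{nn_2}+\frac p{Nn_2}\Big)^{1/2}+\Big(\frac\Delta{n_2}\Big)^{1/2}\Big\}.
\end{aligned}
$$

If $v\le\tau$, then $v\le\rho_*<1/2$. Hence $p<n$ and $p/n+1/N\le2v+\omega\le2\rho_*$, so $T_1$ satisfies (2.5). If $\tau<v$ and $p\ge n$, then $v\ge1/2$, and the error of $T_2$ is $O_p(\omega+\tau)$. If $\tau<v$ and $p<n$, then $p/n\le2v$. Moreover, $\tau<v$ implies $1/n_2<v$, and hence $1/n_2\le\sqrt{v/n_2}\le\tau$. Thus $T_3$ satisfies (2.5).

Finally, (2.5) implies $|\hat\Delta-\Delta|\le\Delta/4+(C^2+C)\rho_*$. Take $C'=8(C^2+C)$ and $\rho\ge C'\rho_*$. On this event, $\Delta\le\rho/4$ gives $\hat\Delta\le7\rho/16$, and $\Delta\ge\rho$ gives $\hat\Delta\ge5\rho/8$. ∎

### B.3. Proofs of the Corollaries

*Corollary 3.* We have $n_2\le N\le2n_2$ and $v\le p/n_2$. Hence $\omega\asymp\sqrt p/n_2$ and $\tau\le\sqrt{2p}/n_2$. The claims follow from Theorems 1 and 2 and from (B.4). ∎

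*Corollary 4.* In part (i), $v\asymp1$, so $\rho_*\to0$ if and only if $\omega\to0$ and $\tau\to0$. These are the stated conditions, because $p=o(Nn_2)$ implies $p=o(N^2)$.

In part (ii), $\sqrt p/n=o(v)$. Thus $\rho_*\asymp\sqrt p/n$ if and only if $N\gtrsim n$ and $\tau^2\lesssim p/n^2$. The second requirement is equivalent to the two stated conditions, and $Nn_2\gtrsim n^2$ implies the first. ∎
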